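# Experts Who Never Disagree Build the Same Model: Causal Discovery From Edge Directions Without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

In expert-in-the-loop causal discovery, independence tests decide which variables to connect and an expert decides the direction. We ask whether two analysts who never orient a pair in opposite ways can end up with different models. They cannot, provided both models fit and neither has a superfluous edge. If a positive distribution is Markov to two directed acyclic graphs (DAGs), and no edge of one is reversed in the other, then it is Markov to their intersection. This holds even when the DAGs have no common causal order. Faithfulness is therefore unnecessary for an expert who orients the true edges correctly, whatever the expert says about other pairs. For $n$ variables and in-degree $d$, we recover the DAG in polynomial time with $O(n^2\log(d+1))$ tests in expectation, where $\binom n2$ are necessary. A slower variant asks $O(dn\log n)$ questions, where $d(n-d)$ are necessary. For well-conditioned Gaussian models with coefficients of size at least $\beta$, polynomial time and $O(d\beta^{-2}\log n)$ samples suffice. Without a lower bound on the coefficients, exponentially many samples can be needed. With latent confounders, uniqueness fails.

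## 1 INTRODUCTION

A causal DAG says which variables are directly connected and in which direction each connection runs. Observational data tend to be better at the first task, and domain experts at the second. Ankan and Textor [2025] divide the work accordingly. Their algorithm EXPERTINLOOP uses conditional independence (CI) tests to find unexplained associations, asks an expert to orient them, and prunes edges that have become unnecessary. It tolerates an expert who invents causal relationships, even ones that form cycles. Three issues remain:

1. **Reliance on Faithfulness:** The guarantee assumes that every independence in the data is visible in the graph. If $Y$ is a noisy parity of two fair coins, all three variables are pairwise independent, and a loop that starts from marginal tests never consults the expert. The classical way to avoid faithfulness is to supply a causal order, but cyclic answers do not define one.
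2. **Cost of Cycles:** Breaking a cycle involves a search for separating sets, which can take exponential time. Without faithfulness, this search can also delete true edges.
3. **Dependence on the Analyst:** Users of the interactive tool choose which pairs to examine. Two users could conceivably agree on every direction and still reach different models, each fitting the data and having no removable edge.

We show that the third possibility never occurs, and that the reason also resolves the first two issues. We need less from the expert than Ankan and Textor assume: the answers may be wrong even for pairs where one variable causes the other indirectly.

The paper makes four contributions:

1. We prove that two distinct minimal DAGs for a positive distribution always orient some common edge in opposite ways (Section 3.1).
2. We give a learning algorithm that needs no faithfulness, and in which mistakes on true edges only propagate upstream (Section 3.2). One variant uses an optimal number of tests, and another an optimal number of questions, each up to a logarithmic factor (Section 3.3).
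3. We prove finite-sample guarantees that are logarithmic in the number of variables (Section 4).
4. We show what breaks when edges can be arbitrarily weak or confounders are unobserved (Section 5).

## 2 BACKGROUND

Let $G=(V,E)$ be a DAG on $n$ random variables with joint distribution $P$. It has $m$ edges, and every variable has at most $d\ge1$ parents. We write $\mathrm{Pa}(Y)$ and $\mathrm{Ch}(Y)$ for parents and children, and $\mathrm{Nd}(Y)$ for the non-descendants of $Y$ other than $Y$ itself. A set $U\subseteq V$ is *ancestral* if it contains the parents of its members. A *sink of $U$* is a member with no child in $U$. A *test* asks whether $X\perp\!\!\!\perp Y\mid Z$ for two variables $X,Y$ and a set $Z$. Until Section 4, tests are answered correctly for $P$.

### 2.1 ASSUMPTIONS

A DAG is *Markov* for $P$ if each variable is independent of its other non-descendants given its parents. It is enough that each variable be independent of its other predecessors in one topological order, given its parents [Verma and Pearl, 1988]. A Markov DAG is *minimal* if no proper subgraph is Markov.

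We assume that $G$ is minimal and that $P$ has the *intersection property*: for disjoint sets of variables, $Y\perp\!\!\!\perp A\mid B\cup Z$ and $Y\perp\!\!\!\perp B\mid A\cup Z$ imply $Y\perp\!\!\!\perp A\cup B\mid Z$. Every distribution with a strictly positive density has this property [Pearl, 1988]. We assume no form of faithfulness, so even adjacent variables may be conditionally independent.

### 2.2 MARKOV BOUNDARIES

For $Y\in U\subseteq V$, the *Markov boundary* of $Y$ in $U$ is

$$\mathrm{Mb}_U(Y)=\{X\in U\setminus\{Y\}: X\text{ and }Y\text{ are dependent given }U\setminus\{X,Y\}\}.$$

This relation is symmetric in $X$ and $Y$. The following facts are standard [Pearl, 1988].

**Proposition 1.** *Let $Y\in U\subseteq V$.*

*(a) $Y$ is independent of the rest of $U$ given $\mathrm{Mb}_U(Y)$.*

*(b) If $\mathrm{Pa}(Y)\subseteq U\setminus\{Y\}\subseteq\mathrm{Nd}(Y)$, then $\mathrm{Mb}_U(Y)=\mathrm{Pa}(Y)$.*

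*(c) If $X\in U\setminus\{Y\}$ and $X\notin\mathrm{Mb}_U(Y)$, then $\mathrm{Mb}_{U\setminus\{Y\}}(X)=\mathrm{Mb}_U(X)$.*

*Proof.* For $W\subseteq V\setminus\{Y\}$, call $S\subseteq W$ a blanket of $Y$ in $W$ if $Y\perp\!\!\!\perp W\setminus S\mid S$. Blankets are closed under supersets by weak union. They are closed under intersections by the intersection property and contraction. So there is a smallest blanket $S$, and $X\in S$ exactly when $W\setminus\{X\}$ is not a blanket. This proves (a).

If $S\subseteq W'\subseteq W$, then by decomposition and contraction a subset of $W'$ is a blanket in $W'$ exactly when it is one in $W$. Hence $S$ is also the smallest blanket in $W'$. By minimality, $\mathrm{Pa}(Y)$ is the smallest blanket of $Y$ in $\mathrm{Nd}(Y)$, which gives (b). In (c), the smallest blanket of $X$ in $U\setminus\{X\}$ omits $Y$ by symmetry, so the same argument applies. □

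## 3 EXPERT-IN-THE-LOOP DISCOVERY WITHOUT FAITHFULNESS

We first show that directions determine the model. We then give an algorithm and reduce its use of tests and of the expert.

### 3.1 IDENTIFICATION FROM EDGE DIRECTIONS

An *expert* $\mathcal A$ assigns to each unordered pair $\{X,Y\}$ one fixed answer: $X\to Y$, $Y\to X$, or None. A *question* reveals one answer.

**Definition 1.** *An expert is* edge-correct *for $G$ if $\mathcal A(X,Y)=X\to Y$ whenever $X\to Y$ is an edge of $G$.*

The other answers are arbitrary. Neither we nor the expert need to know which pairs are edges, and hence which answers can be trusted.

The $G$-compatible ancestral oracles of Ankan and Textor are the special case in which all ancestor-descendant pairs are oriented correctly. That case is easy. The set $\{X:\mathcal A(X,Y)=X\to Y\}$ then contains all parents and no descendants of $Y$, so Proposition 1(b) applies. For an edge-correct expert, this set can contain descendants.

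Markov boundaries are unreliable as well. Take the edges $Y\to C_1$, $Y\to C_2$ and $C_1\to C_2$, with unit coefficients and standard Gaussian noise. Then $Y\perp\!\!\!\perp C_1\mid C_2$, so the boundary of $Y$ misses a child. However, it never misses the last one.

**Proposition 2.** *Fix a topological order of $G$. Let $Y\in U$ have a child in $U$, and let $C$ be the last such child. Suppose that $U$ contains the parents of $C$ and of every member of $U$ after $C$, as it does when $U$ is ancestral. Then $C$ belongs to $\mathrm{Mb}_U(Y)$ and is its last element.*

*Proof.* We use induction on $|U|$. Let $Z$ be the last element of $U$. By Proposition 1(b), $\mathrm{Mb}_U(Z)=\mathrm{Pa}(Z)$. If $Z=C$, then $Y\in\mathrm{Mb}_U(C)$ and the claim follows by symmetry. Otherwise $Z$ is neither $Y$ nor a child of $Y$. Proposition 1(c) then gives $\mathrm{Mb}_U(Y)=\mathrm{Mb}_{U\setminus\{Z\}}(Y)$, and $U\setminus\{Z\}$ still satisfies the hypothesis. □

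**Theorem 1.** *Let $P$ have the intersection property, and let $G$ and $H$ be Markov DAGs for $P$. If no edge of $G$ is reversed in $H$, then the DAG of their common edges is Markov for $P$. In particular, if both are minimal, then $G=H$.*

*Proof.* First let both be minimal. Suppose that $U\neq\emptyset$ is ancestral in both graphs, and let $Y$ be a sink of $U$ in $H$. Then $\mathrm{Mb}_U(Y)=\mathrm{Pa}_H(Y)$. If $Y$ had a $G$-child in $U$, Proposition 2 would place one in $\mathrm{Pa}_H(Y)$, giving a reversed edge. So $Y$ is also a sink of $U$ in $G$, and

$$\mathrm{Pa}_G(Y)=\mathrm{Mb}_U(Y)=\mathrm{Pa}_H(Y).$$

The set $U\setminus\{Y\}$ is again ancestral in both graphs. Starting from $U=V$ and repeating gives $G=H$.

In general, choose a minimal Markov subgraph of each DAG. The two are equal, so they consist of common edges. Any DAG containing a Markov DAG is Markov. □

Thus an edge-correct expert identifies $G$ itself, and not only its equivalence class.

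Neither hypothesis can be dropped. If $G$ and $H$ reverse an edge, a distribution in which only its endpoints are dependent is Markov to both but not to their intersection. If $X_1=X_2=X_3$ is a fair coin, the intersection property fails, and both $X_1\to X_2\to X_3$ and $X_2\leftarrow X_1\to X_3$ are minimal.

### 3.2 LEARNING THE DAG BY REMOVING SINKS

Call $X$ a *witness for $Y$ in $U$* if $X\in\mathrm{Mb}_U(Y)$ and $\mathcal A(X,Y)\ne X\to Y$. For an edge-correct expert and an ancestral set $U$, Propositions 1(b) and 2 say that the sinks are exactly the variables without a witness. So there is no need to resolve cycles in the expert's answers.

Algorithm 1 uses a routine SEARCH that returns a witness if one exists. Otherwise, it returns "sink" and records $\mathrm{Mb}_U(Y)$.

**Algorithm 1: Removing variables that have no witness.**

```
1 Function PEEL(V, 𝒜):
2   U ← V;  Stale ← V;  Ê ← ∅
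3   while U ≠ ∅ do
4     foreach Y ∈ Stale, in index order, do w(Y) ← SEARCH(Y, U)
5     if no Y ∈ U has w(Y) = "sink" then return ("conflict", Ê)
6     Y ← the variable in U of smallest index with w(Y) = "sink"
7     Ê ← Ê ∪ {X → Y : X ∈ Mb_U(Y)}
8     Stale ← Mb_U(Y);  U ← U \ {Y}
9   return (V, Ê)
```

By Proposition 1(c), the results stored for variables outside Stale remain valid. The next theorem also covers experts who get true edges wrong.

**Theorem 2.** *Let $\mathcal A$ be any expert. Let $F$ be the set of variables $Y$ such that $\mathcal A$ correctly orients all edges into $Y$ and into its descendants.*

*(a) PEEL removes every variable in $F$ and assigns it its true parents. In particular, it returns $G$ if $\mathcal A$ is edge-correct.*

*(b) PEEL reports a conflict exactly when $\mathcal A$ is edge-correct for no Markov DAG.*

*Proof.* (a) The set $F$ is closed under descendants, so we may fix a topological order in which it comes last. We claim that $U$ always contains the parents of all members of $F\cap U$.

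This holds initially. Suppose it holds now, and let $X\in U$ have a child in $F\cap U$. Its last child $C$ in $U$ lies in $F$, as do all later variables. Proposition 2 gives $C\in\mathrm{Mb}_U(X)$, and the expert answers $X\to C$. So $X$ has a witness and is not removed, which preserves the claim.

Suppose $Y\in F$ is removed. By the previous paragraph it has no child in $U$, so by the claim it has no descendant in $U$. Proposition 1(b) shows that it receives its true parents. Finally, while $F\cap U\neq\emptyset$, the last element of $U$ lies in $F$ and has no witness, so the algorithm continues.

(b) If PEEL empties $U$, the expert is edge-correct for the output. The output is Markov by Proposition 1(a), applied along the reversed removal order. Conversely, suppose the expert is edge-correct for some Markov DAG. Apply (a) with a minimal Markov subgraph of that DAG in place of $G$. □

From now on, the expert is edge-correct. The simplest implementation of SEARCH keeps all Markov boundaries up to date and asks about every pair that appears in one.

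**Proposition 3.** *This implementation uses at most $\binom n2+n\binom d2$ tests and $n\binom{d+1}2$ questions.*

*Proof.* Each pair is tested once at the start. By Proposition 1(c), removing $Y$ can only change the status of pairs within $\mathrm{Pa}(Y)$, so only these are retested.

Now consider a pair that appears in a boundary. If it is still present when one of its members is removed, it is an edge. Otherwise its status changed, so it has a common child. There are at most $nd+n\binom d2$ such pairs. □

### 3.3 CHOOSING TESTS AND QUESTIONS

For dense graphs, Proposition 3 gives cubically many tests. Under faithfulness, a pair found independent could be discarded for good. Here it cannot, since a true edge may stay hidden until its endpoints have no common child left.

Instead, we let variables copy each other's witnesses. A variable that has been a witness often is then tried often, which resembles the reweighting method of Clarkson [1995].

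**Algorithm 2: Copying the witnesses of other variables.**

```
1 Function COPYSEARCH(Y, U):
2   repeat n times
3     draw Z uniformly from V
4     X ← Z or X ← w(Z), with probability 1/2 each
5     if X is a variable in U \ {Y} and a witness for Y then return X
6   examine all of U \ {Y}; return a witness, or "sink" if there is none
```

**Theorem 3.** *With COPYSEARCH, PEEL always returns $G$ in polynomial time. Its expected number of tests is at most $n^2(6+4\ln d)$.*

*Proof.* Correctness follows from Theorem 2. PEEL always removes the sink of smallest index, so the removal order and the sequence of searches are not random. The reversed removal order is a topological order of $G$.

A variable $Y$ is searched at the start and after each removal of one of its children. Its final search returns "sink" and costs at most $2n$ tests. For each earlier search, let its *target* be the next child of $Y$ to be removed. By Proposition 2, the target is a witness.

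Fix $C$. Each parent of $C$ has one search with target $C$. If that search returns $C$, the parent keeps the value $w=C$ until $C$ is removed, because it does not become stale earlier.

Let $j$ count the searches with target $C$ that have so far returned $C$. In any further search with target $C$, each trial in lines 3–5 picks $C$ with probability at least $(1+j)/(2n)$. When it does, $j$ increases. So the expected number of these trials at a given value of $j$ is at most $2n/(1+j)$, even if some searches end with other witnesses. During such a trial $j\le d-1$. Searches with target $C$ therefore make at most

$$\sum_{j=0}^{d-1}\frac{2n}{1+j}\le 2n(1+\ln d)$$

trials in expectation. Each trial costs at most one test. Line 6 only follows $n$ failed trials, so it at most doubles this bound. Summing over $C$ and adding the final searches proves the claim. □

An expert's time is usually scarcer than tests. To save questions, we rank them by a vote among candidate causal orders, as in the halving algorithm [Littlestone, 1988]. We cannot keep only the orders that agree with the expert, since there may be none. Proposition 2 supplies a weaker inference that is always safe: if $X\in\mathrm{Mb}_U(Y)$ and the expert answers $X\to Y$, then $X$ is not the last element of $\mathrm{Mb}_U(Y)\cup\{Y\}$.

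Algorithm 3 is given $d$ and maintains the boundaries as in Proposition 3. It also keeps a set $\Pi$ of linear orders of $V$ between calls, initially all $n!$ of them.

**Algorithm 3: Ranking questions by a vote among causal orders.**

```
1  Function RANKEDSEARCH(Y, U):
2    if |Mb_U(Y)| > d then return "not a sink"
3    K ← Mb_U(Y) ∪ {Y}
4    loop
5      for X ∈ K, let Π_X be the orders in Π that put X last in K
6      if |Π_Y| ≥ |Π|/2 then
7        ask about {X, Y} for every X ∈ Mb_U(Y)
8        if there is no witness then return "sink"
9        Π ← Π \ Π_Y;  return a witness
10     choose X ∈ Mb_U(Y) with |Π_X| largest, and ask about {X, Y}
11     if X is a witness then return X
12     Π ← Π \ Π_X
```

**Theorem 4.** *With RANKEDSEARCH, PEEL returns $G$ after at most $2m+2d\ln(n!)=O(dn\log n)$ questions and $\binom n2+n\binom d2$ tests.*

*Proof.* Line 2 is sound because the boundary of a sink is its parent set.

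Fix a topological order of $G$. By Propositions 1(b) and 2, it puts $Y$ last in $K$ if $Y$ is a sink, and otherwise puts a child of $Y$ last. Line 9 is reached only if $Y$ is not a sink, and line 12 only if $X$ is not a child of $Y$. So this order is never deleted, and $\ln|\Pi|$ decreases by at most $\ln(n!)$ in total.

An execution of line 9 follows at most $d$ questions and lowers $\ln|\Pi|$ by at least $\ln 2>1/2$. An execution of line 12 follows one question. It deletes at least a fraction $1/(2d)$ of $\Pi$, so it lowers $\ln|\Pi|$ by at least $1/(2d)$. These two cases account for at most $2d\ln(n!)$ questions. In particular, every search terminates, and it correctly decides whether $Y$ is a sink.

For each $Y$, line 8 returns once, after $|\mathrm{Pa}(Y)|$ questions in line 7. Line 11 returns at most $|\mathrm{Ch}(Y)|$ times, after one question each. This adds at most $2m$ questions. □

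Maintaining $\Pi$ directly takes more than polynomial time, although it requires no tests or questions. Both variants are close to optimal in the resource they save.

**Proposition 4.** *Let $1\le d<n$. An algorithm that always recovers $G$ under our assumptions needs $\binom n2$ tests on some input. It needs $d(n-d)$ questions on some input, even if it knows $P$.*

*Proof.* Let all variables be independent, and let the expert follow a fixed linear order. If some pair is never tested, making only that pair dependent changes $G$ but none of the answers received.

For questions, split $V$ into sets $A$ and $B$ of sizes $d$ and $n-d$. For each $(X,Y)\in A\times B$, independently draw two fair bits that agree with probability $2/3$. Give one to $X$ and the other to $Y$, and let each variable be the tuple of its bits. This distribution is positive, and every acyclic orientation of the complete bipartite graph between $A$ and $B$ is minimal for it.

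Direct all edges from $A$ to $B$. Reversing any one edge gives another DAG of in-degree at most $d$. Edge-correct experts for the two DAGs need only differ on that pair. So all $d(n-d)$ pairs must be asked about. □

### 3.4 COMPARISON TO EARLIER METHODS

Uniqueness of the minimal DAG for a given causal order is classical [Verma and Pearl, 1988; Pearl, 1988]. Intersections of DAGs with a common order were studied by del Sagrado and Moral [2003]. These are the closest precedents of Theorem 1. A common order excludes every directed cycle from $G\cup H$, whereas Theorem 1 excludes only cycles of length two. To our knowledge, this extension is new. It contrasts with the irregular intersections of DAG models in general [Evans, 2020].

Removing variables one at a time and updating Markov boundaries locally is the basis of recursive causal discovery [Mokhtarian et al., 2021], and the test count in Proposition 3 uses that idea. Those methods assume faithfulness. Ghoshal and Honorio [2018] remove sinks without faithfulness, but recognize them through a condition on the noise variances. Other replacements for faithfulness include assuming that the true DAG is the sparsest Markov DAG [Raskutti and Uhler, 2018] and using interventions [Mazaheri et al., 2026].

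Without an expert, Franquesa Monés et al. [2026] use $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique in the essential graph. They show that $2^{\Omega(s)}$ tests are necessary even under faithfulness. The recent expert-guided methods of Hiremath et al. [2026] and Schubert et al. [2026] assume faithfulness and search through conditioning sets. The former remains consistent under arbitrary expert errors, which ours does not. With an edge-correct expert, Theorem 3 is nearly quadratic on every DAG and needs no faithfulness.

## 4 FINITE-SAMPLE ANALYSIS

The tests in Section 3 condition on almost all remaining variables, which is impractical when the sample size $N$ is small. We now replace them with low-dimensional checks. In this section we may ask the expert about every pair.

Call a test of $X$ and $Y$ given $Z$ *well specified* if $\mathrm{Pa}(Y)\subseteq Z\cup\{X\}\subseteq\mathrm{Nd}(Y)$, or the same holds with $X$ and $Y$ exchanged. An analyst who knew the causal order would need only such tests.

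**Proposition 5.** *Suppose all well-specified tests with $|Z|\le2d-1$ are answered correctly. Other tests may be answered arbitrarily, with one answer per unordered pair and conditioning set. Then $G$ can be recovered from $d$ and an edge-correct expert in time $n^{O(d)}$.*

*Proof.* Let $U$ be ancestral and $Y\in U$. Consider sets $S\subseteq U\setminus\{Y\}$ of size at most $d$ whose members the expert all orients into $Y$. Accept $(Y,S)$ if the tests report $\mathrm{Mb}_{W\cup\{Y\}}(Y)=S$ for every $W$ with $S\subseteq W\subseteq U\setminus\{Y\}$ and $|W|\le2d$.

If $Y$ is a sink, then $S=\mathrm{Pa}(Y)$ is accepted by Proposition 1(b). Any other $S$ fails at $W=S\cup\mathrm{Pa}(Y)$.

If $Y$ is not a sink, let $C$ be the last element of $S\cup(\mathrm{Ch}(Y)\cap U)$ in a topological order. This union is disjoint because the expert is edge-correct. Put $W=(S\cup\mathrm{Pa}(C)\cup\{C\})\setminus\{Y\}$, which has at most $2d$ elements. The test of $Y$ and $C$ given $W\setminus\{C\}$ is well specified. It reports dependence exactly when $C$ is a child of $Y$, that is, exactly when $C\notin S$. So $(Y,S)$ is rejected.

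We can therefore find a sink and its parents, remove it, and repeat. □

Now let $P$ be a centered Gaussian with covariance $\Sigma$ and sample covariance $\hat\Sigma$. We use the following bound [Vershynin, 2018, Theorem 4.6.1]. There is an absolute constant $c$ such that, for a centered Gaussian vector of dimension $q$, $0<t\le1$ and $N\ge c(q+u)/t^2$,

$$(1-t)\Sigma\preceq\hat\Sigma\preceq(1+t)\Sigma\quad\text{with probability at least }1-2e^{-u}.\tag{1}$$

These inequalities pass to Schur complements. For $t\le1/2$, partial correlations therefore change by at most $4t$.

Let $\kappa$ be the smallest absolute partial correlation of an edge in a well-specified test. It is positive by Proposition 1(b). Apply (1) with $t=\kappa/10$ to all sets of at most $2d+1$ variables, and threshold the sample partial correlations at $\kappa/2$. Proposition 5 then recovers $G$ with probability at least $1-\delta$ from $O(\kappa^{-2}(d\log n+\log(1/\delta)))$ samples, with no assumption on the condition number.

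With a bounded condition number, polynomial time is possible too. Write $Y=\sum_X b_{YX}X+\varepsilon_Y$ for the structural equations, and let $\sigma_Y^2$ be the variance of $\varepsilon_Y$.

**Theorem 5.** *Suppose the eigenvalues of $\Sigma$ lie in $[1/M,M]$, and $|b_{YX}|\ge\beta$ on every edge, where $0<\beta\le1\le M$. Given $d$, $\beta$, $M$ and an edge-correct expert, a polynomial-time algorithm recovers $G$ with probability at least $1-\delta$ from*

$$N\ge c_M\,d\,\beta^{-2}\log(n/\delta)$$

*samples, where $c_M$ depends only on $M$.*

*Proof.* Let $r^Y$ be the coefficient vector of $\varepsilon_Y=Y-\sum_Xb_{YX}X$, and let $\|\cdot\|$ be the Euclidean norm. From $\|r^Y\|^2/M\le\sigma_Y^2\le M$ we get $\|r^Y\|\le M$ and $\sigma_Y^2\ge1/M$. Put

$$\eta=\frac{\beta}{140M^4},\qquad k=\lceil64M^4\rceil d,\qquad\lambda=\frac{\eta}{\sqrt{2k}}.$$

Apply (1) to all sets of at most $4k$ variables with $t=\eta/M$, and to all pairs $(\varepsilon_Y,X)$ with $X\in\mathrm{Nd}(Y)$ with $t=\lambda/M$. For the stated $N$, with probability at least $1-\delta$,

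$$|a^\top(\hat\Sigma-\Sigma)a'|\le\eta\|a\|\|a'\|\quad\text{for all }2k\text{-sparse }a,a',\tag{2}$$

$$|(\hat\Sigma r^Y)_X|\le\lambda\quad\text{for all }Y\text{ and all }X\in\mathrm{Nd}(Y).\tag{3}$$

We work on this event.

*The procedure.* For $Y$ in an ancestral set $U$, solve the linear program of the Dantzig selector [Candès and Tao, 2007]. That is, minimize $\|\hat r\|_1$ over vectors supported on $U$, subject to $\hat r_Y=1$ and $|(\hat\Sigma\hat r)_X|\le\lambda$ for $X\in U\setminus\{Y\}$. Reject $Y$ if the program is infeasible.

Obtain $r$ from $\hat r$ by setting entries of magnitude below $\beta/2$ to zero. Let $S$ be the support of $r$ without $Y$. Accept $Y$, with parents $S$, if all of the following hold:

- $|S|\le d$ and $\|r\|\le2M$;
- the expert orients every member of $S$ into $Y$;
- any at most $d+1$ entries of $\hat\Sigma r$ indexed by $U\setminus\{Y\}$ have norm at most $33M^2\eta$.

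The last condition is checked by sorting.

*Sinks are accepted with their true parents.* This step is the argument of Candès and Tao. By (3), $r^Y$ is feasible. Let $h=\hat r-r^Y$ and $J_0=\mathrm{Pa}(Y)$. Optimality gives $\|h_{J_0^c}\|_1\le\|h_{J_0}\|_1$.

Split the rest of $U\setminus\{Y\}$ into blocks $J_1,J_2,\dots$ of size $k$, in decreasing order of $|h_X|$, and let $J=J_0\cup J_1$. Then

$$\sum_{i\ge2}\|h_{J_i}\|\le\frac{\|h_{J_0^c}\|_1}{\sqrt k}\le\sqrt{\frac dk}\,\|h_J\|\le\frac{\|h_J\|}{8M^2}.$$

Feasibility of both vectors gives $\|(\hat\Sigma h)_J\|\le2\eta$. Together with (2), this yields

$$2\eta\|h_J\|\ge h_J^\top\hat\Sigma h\ge\frac{\|h_J\|^2}{2M}-2M\|h_J\|\cdot\frac{\|h_J\|}{8M^2}=\frac{\|h_J\|^2}{4M}.$$

So $\|h\|\le2\|h_J\|\le16M\eta<\beta/2$. It follows that $S=\mathrm{Pa}(Y)$, $\|r-r^Y\|\le16M\eta$ and $\|r\|\le2M$. By (2) and (3), the norm in the last check is at most $\eta+2M\cdot16M\eta\le33M^2\eta$.

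*Other variables are rejected.* Suppose $Y$ has a child in $U$ and is accepted. Let $g=\Sigma r$. By (2), any at most $d+1$ entries of $g$ indexed by $U\setminus\{Y\}$ have norm at most $\theta=35M^2\eta=\beta/(4M^2)$. Hence

$$g_Y=r^\top\Sigma r-\sum_{X\in S}r_Xg_X\ge\frac1M-2M\theta\ge\frac1{2M}.$$

Let $C$ be the last element of $S\cup(\mathrm{Ch}(Y)\cap U)$ in a topological order. All other members of $S\cup\{Y\}$ precede $C$, so they are uncorrelated with $\varepsilon_C$. Thus $(r^C)^\top g=\sigma_C^2r_C$. The vector $r^C$ has at most $d+1$ nonzero entries, all in $U$. Separating its $Y$-entry gives

$$|\sigma_C^2r_C+b_{CY}g_Y|\le M\theta=\frac{\beta}{4M}.$$

Since $S$ contains no child of $Y$, exactly one term on the left is nonzero. Its magnitude is at least $\beta/(2M)$, a contradiction.

Both conclusions hold for all ancestral sets at once. Repeatedly removing an accepted variable therefore recovers $G$. □

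For fixed $d$ and fixed $M\ge3$, this rate is optimal even when the causal order is known. To see this, consider the $n-1$ models with unit noise and a single edge of weight $\beta$ into the last variable. Each has Kullback-Leibler divergence $\beta^2/2$ from independence, so Fano's inequality requires $N=\Omega(\beta^{-2}\log n)$.

## 5 LIMITS OF EDGE DIRECTIONS

We now show that the lower bound on the coefficients and the absence of latent confounders both matter.

### 5.1 ARBITRARILY WEAK EDGES

Without a lower bound on the coefficients, one might still hope to estimate the large ones. With an ancestral oracle this is possible. Regressing $Y$ on everything the oracle orients into $Y$ is correctly specified, so for fixed $M$, least squares estimates all coefficients to constant accuracy from $O(n)$ samples. An edge-correct expert can be exponentially worse.

**Theorem 6.** *There is an absolute constant $M$ such that, for every even $n\ge4$, there are two Gaussian models with minimal DAGs and covariance eigenvalues in $[1/M,M]$ with the following properties. One expert is edge-correct for both. Some coefficient is $1$ in the first model and $0$ in the second. Distinguishing the models with probability $2/3$ requires at least $2^n/27$ samples.*

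*Proof.* Let $n=2k$ and $a_i=2^{1-i}$. With $Y,\varepsilon_i,\varepsilon_i'$ independent standard Gaussians, define $P$ by $C_1=Y+\varepsilon_1$ and, for $i<k$,

$$D_i=C_i+\varepsilon_i',\qquad C_{i+1}=2C_i-2D_i+a_{i+1}Y+\varepsilon_{i+1}.$$

Let $R=(C_1,D_1,\dots,C_k)$. Put $\xi_1=C_1$ and $\xi_{i+1}=C_{i+1}-2C_i+2D_i$, so that $\xi_i=a_iY+\varepsilon_i$. Knowing $R$ is equivalent to knowing all $\xi_i$ and $\varepsilon_i'$. With $t=1+\sum_ia_i^2\in[2,7/3]$, the law of $Y$ given $R$ therefore has variance $1/t$ and mean

$$\frac1t\sum_ia_i\xi_i=\frac1t\Big(a_kC_k+\sum_{i<k}a_iD_i\Big).$$

Define $Q$ by keeping the law of $R$ and dropping the term $a_kC_k$ from this mean. Its DAG is the minimal one for the order $(R,Y)$. There, $Y$ is a sink with parents $D_1,\dots,D_{k-1}$. The coefficient of $Y$ in the equation for $C_1$ is thus $1$ under $P$ and $0$ under $Q$.

The expert follows the listed order on $R$ and answers $Y\to C_i$ and $D_i\to Y$. This is edge-correct for both DAGs.

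Since $C_{i+1}=a_{i+1}Y+\varepsilon_{i+1}-2\varepsilon'_i$, we have $\mathbb E\,C_k^2\le6$. Therefore

$$\mathrm{KL}(P\|Q)=\frac{a_k^2\,\mathbb E\,C_k^2}{2t}\le6\cdot2^{-n}.$$

By Pinsker's inequality, the laws of $N$ samples have total variation distance at most $\sqrt{3N2^{-n}}$. Success with probability $2/3$ under both models requires this to be at least $1/3$, so $N\ge2^n/27$.

It remains to bound the eigenvalues. Under $P$, the map from noises to variables and its inverse are each a banded matrix with bounded entries plus one column of bounded norm. Both therefore have bounded operator norm. Under $Q$, the law of $R$ is the same. The variable $Y$ is a linear function of $R$ with a coefficient vector of norm at most $1$, plus independent noise of variance in $[3/7,1/2]$. So its eigenvalues are bounded above and below as well. □

In this example, the last child that Proposition 2 guarantees is present but exponentially faint. Correct answers about indirect causes are unnecessary for identification, but they can have great statistical value.

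### 5.2 LATENT CONFOUNDERS

Theorem 1 does not extend to linear models with correlated errors. This remains so even if the expert also labels every confounded pair correctly.

Let $A,A',e,e',f$ be centered and jointly Gaussian, with variances $1,1,1,1,4$. Their only nonzero covariances are

$$\mathrm{cov}(A',e)=\mathrm{cov}(A,e')=\tfrac12,\qquad\mathrm{cov}(A',f)=\tfrac32.$$

This covariance matrix is positive definite. Put $B=2A+e$, $B'=2A'+e'$ and $Y=B+f$. The path diagram has the four edges $A\to B$, $A'\to B'$, $A'\leftrightarrow B$ and $A\leftrightarrow B'$, together with $B\to Y$ and $A'\leftrightarrow Y$.

We can also write $Y=B'+f'$ with $f'=f+B-B'$. Direct calculation shows that $f'$ is uncorrelated with $A'$, $e$ and $e'$, and that $\mathrm{cov}(A,f')=3/2$. So the same distribution has a second diagram, with the same first four edges together with $B'\to Y$ and $A\leftrightarrow Y$.

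In both diagrams, each error is uncorrelated with the parents of its variable. Regression therefore determines all parameters, and since they are nonzero, no edge can be deleted. The diagrams agree on every pair that both connect. Yet the effect of $B$ on $Y$ is $1$ in the first and $0$ in the second.

## 6 CONCLUSIONS

An expert who supplies directions does more than choose among Markov equivalent graphs. Under positivity and causal sufficiency, the directions of the true edges determine which edges exist, even when they are mixed with arbitrary answers about all other pairs. Earlier high-dimensional guarantees without faithfulness have typically used a known order [Shojaie and Michailidis, 2010] or restrictions on the noise variances [Ghoshal and Honorio, 2018; Gao et al., 2022]. Causal orders have also been proposed as the preferred way to elicit knowledge from language models [Vashishtha et al., 2025]. Our results show that the answers need not be consistent with any order.

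The results have limitations. They are theoretical, and we have not evaluated the algorithms on data. An expert who misorients a true edge can cause errors among the ancestors of its endpoints, and these need not produce a conflict. Logarithmic gaps remain in the numbers of tests and questions, and a factor $d$ separates our bounds on the sample size.

Two questions seem most worth pursuing. The first is whether $O(dn\log n)$ questions can be achieved in polynomial time. The second is what further pairwise information restores uniqueness in the presence of latent confounders.
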